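# Optimal Whitening of Spherical Gaussian Mixtures Below the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A whitening matrix for a spherical Gaussian mixture model (GMM) reduces the dimension and orthogonalizes the component means. In the large-dimensional regime, the known spectral constructions stop orthogonalizing once a covariance spike falls below the phase transition. We determine how well the means can still be orthogonalized if dimension reduction is given up, by computing the smallest condition number that any function of the sample covariance can guarantee. Exact whitening survives below the transition, down to an explicit second threshold. At low signal-to-noise ratio, the optimal map is a projection onto the *least* principal components. The number of rows must diverge, but may do so arbitrarily slowly. For the balanced two-component GMM, we also find the optimum over all functions of the samples.

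## 1. Introduction

Moment methods for latent variable models usually begin by whitening the data [2], [3]. Consider $N$ independent samples in $\mathbb R^P$ from the spherical GMM

$$x_n\sim\sum_{k=1}^K\omega_k\,\mathcal N(\mu_k,\sigma^2I_P),$$

and let $M_2=\sum_k\omega_k\mu_k\mu_k^\top$. A $K\times P$ matrix $W$ with $WM_2W^\top=I_K$ satisfies

$$\langle W\mu_i,W\mu_j\rangle=\omega_i^{-1}\delta_{ij}.\tag{1}$$

Boudjemaa, Kalle, Mai, Goulart and Févotte [1] studied this step in the large-dimensional regime (LDR), where $P/N\to c$. Let $\ell_1\ge\dots\ge\ell_K$ be the nonzero eigenvalues of $M_2/\sigma^2$, called spikes. They showed that rescaling the $K$ leading sample eigenvectors achieves (1) asymptotically when all spikes exceed the Baik–Ben Arous–Péché threshold $\sqrt c$ [4]. Otherwise their whitened means become linearly dependent. For $K=2$ and $\ell_2<\sqrt c<\ell_1$ they become collinear, which is worse than not whitening at all.

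As noted in [1], whitening both reduces dimension and orthogonalizes. Property (1), however, makes sense for any number of rows. We therefore ask: *does the phase transition prevent orthogonalization itself, and how close to (1) can one get below it?*

We answer this for every $K$ and all functions of the sample covariance (Theorems 2–4). For two equally weighted means of equal norm at an acute angle, the setting of the estimation experiment in [1], we answer it for all functions of the samples (Theorem 5). In that setting, exact whitening has three different sharp thresholds:

$$
\begin{aligned}
(1+1/\ell_2)(1+1/\ell_2)&<(1+1/\sqrt c)^2&&\text{covariance, boundedly many rows,}\\
(1+1/\ell_2)(1+1/\ell_1)&\le(1+1/\sqrt c)^2&&\text{covariance, any number of rows,}\\
(1+1/\ell_2)(1-\ell_2/\ell_1)&\le(1+1/\sqrt c)^2&&\text{samples, any number of rows.}
\end{aligned}
$$

The first is the condition of [1]. As $\ell_2\to0$ with $\ell_1$ fixed, it requires $N/P$ of order $\ell_2^{-2}$, while the other two require only order $\ell_2^{-1}$. Below each threshold we obtain the exact optimal residual alignment.

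Our construction uses the eigenvectors of the Marchenko–Pastur bulk, whose bias toward the spikes is known. Bloemendal, Knowles, Yau and Yin [5] established it near the upper edge, and Monasson and Villamaina [6] studied its use for estimation. The profile $g$ below was computed for local averages by Noiry [7], following Ledoit and Péché [8]. For lower bounds against arbitrary procedures, we need a joint version of this profile, conditional on the observations. Its resolvent form parallels results on the Sherrington–Kirkpatrick covariance matrix [9], [10]. Section 4 also uses a second-moment computation of the kind in [11]. To our knowledge, the optimal whitening problem has not been treated before.

## 2. Model and assumptions

**Assumptions.**

- **(A1) LDR.** $N,P\to\infty$ with $P/N\to c\in(0,\infty)$.
- **(A2) Fixed geometry.** The number $K\ge2$, the positive weights, and the nonsingular Gram matrix of the means are fixed.
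- **(A3) Known variance.** The data are scaled so that $\sigma^2=1$.
- **(A4) Non-critical spikes.** For some $s\in\{0,\dots,K\}$, we have $\ell_1>\dots>\ell_s>\sqrt c>\ell_{s+1}\ge\dots\ge\ell_K$.

Write $M_2=ULU^\top$, with $L=\operatorname{Diag}(\ell_k)$ and $U=[u_1,\dots,u_K]$. Then $\mu_i=\omega_i^{-1/2}UL^{1/2}v_i$ for a fixed orthonormal basis $(v_i)$ of $\mathbb R^K$. The $N\times P$ data matrix is

$$X=SL^{1/2}U^\top+Z,\tag{2}$$

where $Z$ is standard Gaussian and the rows of $S$ are i.i.d., equal to $\omega_i^{-1/2}v_i^\top$ with probability $\omega_i$.

Theorems 1 and 2 and Lemma 1 use only three properties of $S$. It is independent of $(U,Z)$, it has bounded entries, and $\|S^\top S/N-I\|\le P^{-1/4}$ outside an event of superpolynomially small probability. These results hold for any such $S$, including when $K=1$.

**Procedures and losses.** A *procedure* is a sequence of measurable, possibly randomized, maps from $X$ to real matrices $\widehat W$ with $P$ columns. It may depend on the quantities in (A2), but not on $U$. It is *covariance-based* if it uses only $\widehat\Sigma=X^\top X/N$. Set

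$$\widehat H=L^{1/2}U^\top\widehat W^\top\widehat WUL^{1/2},\qquad\text{so that}\qquad\sqrt{\omega_i\omega_j}\,\langle\widehat W\mu_i,\widehat W\mu_j\rangle=v_i^\top\widehat Hv_j .$$

*Exact whitening* means that $\widehat H\to I_K$ in probability, uniformly in $U$. Our loss is the condition number $\kappa(\widehat H)$, taken to be infinite if $\widehat H$ is singular. For $K=2$ we also use the residual alignment of [1],

$$\rho=\frac{|\langle\widehat W\mu_1,\widehat W\mu_2\rangle|}{\|\widehat W\mu_1\|\,\|\widehat W\mu_2\|},$$

with $0/0=1$. A procedure *guarantees* the level $t$ if $\sup_U\Pr(\text{loss}>t)\to0$. We write $\kappa^\star$ and $\rho^\star$ for the infima of the levels guaranteed by covariance-based procedures.

**Phase transition of the sample covariance.** Let $(\hat\lambda_j,\hat u_j)$ be the eigenpairs of $\widehat\Sigma$ in decreasing order, with the basis of each eigenspace drawn uniformly. Put $\lambda_\pm=(1\pm\sqrt c)^2$. The support $\mathcal B$ of the Marchenko–Pastur law is $[\lambda_-,\lambda_+]$, together with $0$ if $c>1$. Let $\lambda_0=\min\mathcal B$ and

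$$\tilde\lambda_k=(1+\ell_k)\Big(1+\frac c{\ell_k}\Big),\qquad\psi_k=\frac{\ell_k^2-c}{\ell_k(\ell_k+c)} .$$

Under (A4), $\tilde\lambda_k>\lambda_+$ for *all* $k\le K$.

**Theorem 1** (Spiked model limits; from [12], [13]). *The following hold in probability. The empirical law of the $\hat\lambda_j$ tends to the Marchenko–Pastur law, and $\max_{j>s}\operatorname{dist}(\hat\lambda_j,\mathcal B)\to0$. For $k\le s$,*

$$\hat\lambda_k\to\tilde\lambda_k,\qquad U^\top\hat u_k\hat u_k^\top U\to\psi_k\,e_ke_k^\top .$$

To apply [13], orthonormalize the columns of $S/\sqrt N$, which changes $X/\sqrt N$ by $o_P(1)$ in operator norm. The lower edge is controlled by the pure-noise matrix that remains after projecting out the column space or the row space of the signal.

## 3. Whitening with bulk eigenvectors

In all proofs, $U$ is uniformly distributed. This suffices for lower bounds. It also suffices for our constructions, which are rotation equivariant, so that their $\widehat H$ has the same law for every $U$.

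### 3.1. Conditional law of the alignments

Define the *bulk gain*

$$g(\ell,\lambda)=\frac{c}{1+c/\ell-\lambda/(1+\ell)} .$$

Then $g(\ell_k,\lambda)=c(1+\ell_k)/(\tilde\lambda_k-\lambda)$ is positive, bounded and increasing on $[0,\lambda_+]$.

Let $\mathcal F$ be generated by $\widehat\Sigma$ and the auxiliary randomness, and write $\mathbb E_{\mathcal F}$ for conditional expectation. Let $\xi$ be the $P\times K$ matrix with entries $\xi_{jk}=\sqrt P\,\hat u_j^\top u_k$ and rows $\xi_j^\top$. For $j>s$, let $\bar\lambda_j$ be a point of $\mathcal B$ nearest to $\hat\lambda_j$. Given $\mathcal F$, let $\zeta_{jk}$, $j>s$, be independent centered Gaussians with variances $g(\ell_k,\bar\lambda_j)/\ell_k$.

**Lemma 1** (Conditional Gaussianity).

*(a) Given $\mathcal F$, the law of $\xi$ is invariant under changing the sign of any row.*

*(b) For each $d$, we have $\max_F|\mathbb E_{\mathcal F}F(\xi)-\mathbb E_{\mathcal F}F(\zeta)|=o_P(1)$, where $F$ ranges over the monomials of degree at most $d$ in the entries with $j>s$.*

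*(c) Let $A\succeq0$ be $\mathcal F$-measurable and supported on the indices $j>s$, with $\operatorname{tr}A\le1$. Each conditional joint moment of the entries of $\xi^\top A\xi$ differs from that of $\zeta^\top A\zeta$ by $o_P(1)$.*

*Proof.* (a) The likelihood ratio of $\widehat\Sigma$ given $U$, against pure noise, is

$$\mathbb E_{S,R}\exp\Big(\operatorname{tr}(L^{1/2}S^\top RXU)-\tfrac12\|SL^{1/2}\|_F^2\Big),$$

with $R$ uniform on the orthogonal group of $\mathbb R^N$. It depends on $U$ only through $U^\top\widehat\Sigma U$. The map $U\mapsto(I-2\hat u_j\hat u_j^\top)U$ preserves both this matrix and the prior.

(b) Let $S_k$ be the $k$th column of $S$ and $\Pi=I-UU^\top$. Given $X$, $S$ and the other columns of $U$, the vector $u_k$ lies on a sphere of dimension $P-K$, with density proportional to $\exp(\sqrt{\ell_k}S_k^\top Xu_k)$. On this sphere, $\hat u_j^\top u_k$ has gradient $\Pi\hat u_j$ and Laplacian $-(P-K)\hat u_j^\top u_k$. Integrating by parts, with $\partial_{ik}=\partial/\partial\xi_{ik}$, gives

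$$\mathbb E_{\mathcal F}\sum_i\Big(\delta_{ij}-\frac{\xi_i^\top\xi_j}P\Big)\partial_{ik}F=\mathbb E_{\mathcal F}\,F\Big[\Big(1-\frac KP\Big)\xi_{jk}-\sqrt{\frac{\ell_k}P}\,S_k^\top X\Pi\hat u_j\Big].\tag{3}$$

Let $Y=XU$ and $T=Y^\top Y/N$, and let $\Pi_Y$ project onto the column space of $Y$. We have $X=YU^\top+Z\Pi$, and given $U$, the matrix $Z\Pi$ is independent of $(S,Y)$. The reflection $X\mapsto(2\Pi_Y-I)X$ therefore preserves the law of $(U,S,X)$. It also fixes $\widehat\Sigma$. Averaging over it, we may replace $X\Pi\hat u_j$ in (3) by

$$\Pi_YX\Pi\hat u_j=P^{-1/2}\,Y(\hat\lambda_jT^{-1}-I)\,\xi_j .$$

Outside an event of superpolynomially small probability,

$$S^\top Y/N=L^{1/2}+O(P^{-1/4}),\qquad T=I+L+O(P^{-1/4}).$$

All integrands are bounded by $P^{O(1)}(1+\|X\|)$, so the exceptional event contributes $o_P(1)$, uniformly in $F$ and $j$. Off this event, for $j>s$, the bracket in (3) becomes

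$$\Big[1+\frac{\ell_k}c\Big(1-\frac{\bar\lambda_j}{1+\ell_k}\Big)\Big]\xi_{jk}=\frac{\ell_k}{g(\ell_k,\bar\lambda_j)}\,\xi_{jk},$$

up to an error of at most $\|\xi_j\|$ times an $\mathcal F$-measurable $o_P(1)$ factor that does not depend on $j$.

For even $d$, put $\Xi_d=\max_{j>s,k}\mathbb E_{\mathcal F}\xi_{jk}^d\le P^{d/2}$. By Hölder's inequality, uniformly over $j>s$ and $\deg F<d$,

$$\mathbb E_{\mathcal F}[\xi_{jk}F]=\frac{g(\ell_k,\bar\lambda_j)}{\ell_k}\,\mathbb E_{\mathcal F}[\partial_{jk}F]+o_P(1)(1+\Xi_d).\tag{4}$$

Taking $F=\xi_{jk}^{d-1}$ gives $\Xi_d\le C_d\,\Xi_{d-2}+o_P(1)(1+\Xi_d)$, so $\Xi_d=O_P(1)$ by induction. Hence (4) is the moment recursion of $\zeta$ with a uniform $o_P(1)$ error. Induction on the degree proves (b).

(c) Expand a product of $n$ entries. By (a), only terms whose $2n$ row indices can be matched in equal pairs have nonzero expectation, and the same holds for $\zeta$. Since $|A_{ij}|\le\sqrt{A_{ii}A_{jj}}$, the absolute values of their coefficients sum to at most $(2n-1)!!\,(\operatorname{tr}A)^n$. Now apply (b). ∎

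### 3.2. Attainable dot products

Let $D(\lambda)=\operatorname{Diag}(g(\ell_1,\lambda),\dots,g(\ell_K,\lambda))$. Let $\mathcal C$ be the convex cone generated by

$$\{D(\lambda):\lambda\in\mathcal B\}\cup\{e_ke_k^\top:k\le s\}.$$

Fix any sequence $m\to\infty$ with $m=o(P)$. For $\lambda\in\mathcal B$, select the $m$ indices $j>s$ whose eigenvalues are nearest to $\lambda$. The *band matrix* $B(\lambda)$ has the corresponding vectors $\sqrt{P/m}\,\hat u_j^\top$ as its rows.

**Theorem 2** (Attainable cone). *Assume (A1)–(A4).*

*(a) For $\widehat W=B(\lambda)$, we have $\widehat H\to D(\lambda)$ in probability. Every element of $\mathcal C$ is the limit of $\widehat H$ for some covariance-based procedure.*

*(b) Let $\mathcal K$ be a closed convex cone of positive semidefinite matrices. If a covariance-based procedure satisfies $\inf_U\Pr(\widehat H\in\mathcal K\setminus\{0\})\to1$, then $\mathcal K\cap\mathcal C\ne\{0\}$.*

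*Proof.* (a) By Theorem 1, the selected eigenvalues tend to $\lambda$. Apply Lemma 1(c) with $A$ diagonal and equal to $1/m$ on the selected indices. The entries of $\widehat H-D(\lambda)$ then have conditional mean $o_P(1)$ and conditional variance $O(1/m)+o_P(1)$.

For $k\le s$, the single row $\hat u_k^\top/\sqrt{\ell_k\psi_k}$, which is the one used in [1], gives $\widehat H\to e_ke_k^\top$. Stacking matrices adds their $\widehat H$, so all of $\mathcal C$ is reached.

(b) Replace $\widehat W$ by any nonzero matrix when it vanishes. Set $A_{ij}=\langle\widehat W\hat u_i,\widehat W\hat u_j\rangle/P$, so that $\widehat H=L^{1/2}\xi^\top A\xi L^{1/2}$. For $j\le s$, set $a_j=\|\widehat W\hat u_j\|^2$. Since $\mathcal K$ is a cone, we may rescale $\widehat W$ so that

$$\sum_{j\le s}a_j+\sum_{j>s}A_{jj}=1.\tag{5}$$

By Lemma 1(a), the off-diagonal entries of $A$ do not contribute to $\mathbb E_{\mathcal F}\widehat H$. Lemma 1(b) and Theorem 1 give

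$$\mathbb E_{\mathcal F}\widehat H=\sum_{j\le s}a_j\ell_j\psi_j\,e_je_j^\top+\sum_{j>s}A_{jj}D(\bar\lambda_j)+o_P(1).$$

By (5), the main term lies in a fixed compact set $\mathcal C_1\subset\mathcal C\setminus\{0\}$.

The contribution of $\hat u_1,\dots,\hat u_s$ to $\widehat WU$ is bounded, and Lemma 1(c) controls the rest. Hence $\mathbb E_{\mathcal F}\|\widehat H\|^2=O_P(1)$. By Cauchy–Schwarz, $\mathbb E_{\mathcal F}[\widehat H\,\mathbf 1_{\{\widehat H\notin\mathcal K\}}]=o_P(1)$. By convexity, $\mathbb E_{\mathcal F}[\widehat H\,\mathbf 1_{\{\widehat H\in\mathcal K\}}]\in\mathcal K$. So $\mathcal C_1$ and $\mathcal K$ are at distance zero, and they intersect. ∎

### 3.3. Optimal whitening

If $s=K$, then $\kappa^\star=1$ by [1]. Otherwise the weakest direction can be reached only through the bulk, which also lets the stronger directions through. The relevant ratios are

$$h_k(\lambda)=\frac{g(\ell_k,\lambda)}{g(\ell_K,\lambda)}=\frac{1+\ell_k}{1+\ell_K}\cdot\frac{\tilde\lambda_K-\lambda}{\tilde\lambda_k-\lambda}.$$

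The following is our main result.

**Theorem 3** (Optimal whitening below the transition). *Assume (A1)–(A4) and $s<K$. Then*

$$\kappa^\star=\min_\pi\ \max_{k\le K}\int h_k\,d\pi,\tag{6}$$

*where $\pi$ ranges over probability measures on $\mathcal B$. Moreover:*

*(i) Some minimizer is a point mass or, only when $c>1$, is supported on $\{0,\lambda_-\}$.*

*(ii) A covariance-based procedure can whiten exactly if and only if*

$$\Big(1+\frac1{\ell_k}\Big)\Big(1+\frac1{\ell_K}\Big)\le\Big(1+\frac1{\sqrt c}\Big)^2\quad\text{whenever }\ell_k>\ell_K.\tag{7}$$

*In that case $\pi=\delta_{\lambda_+}$ is optimal.*

*(iii) If $\ell_1\ell_K\le c$, then $B(\lambda_0)$ is optimal. Equivalently, one may project onto the $m$ least principal components.*

*Proof.* The set $\{H\succeq0:\lambda_{\max}(H)\le t\lambda_{\min}(H)\}$ is a closed convex cone. Theorem 2 therefore gives $\kappa^\star=\inf_{H\in\mathcal C}\kappa(H)$. A direct computation shows that

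$$\frac c{g(\ell_K,\lambda)}-\frac c{g(\ell_k,\lambda)}=\frac{\ell_k-\ell_K}{(1+\ell_k)(1+\ell_K)}\Big[c\Big(1+\frac1{\ell_k}\Big)\Big(1+\frac1{\ell_K}\Big)-\lambda\Big].\tag{8}$$

Since $\lambda_+=c(1+1/\sqrt c)^2$, it follows that $h_k\ge1$ on $\mathcal B$ for $k>s$.

Scale a nonsingular $H\in\mathcal C$ so that $H_{KK}=1$. Then $H_{kk}=\int h_k\,d\pi+b_k$, where $\pi$ is a probability measure, $b_k\ge0$, and $b_k=0$ for $k>s$. Thus $\kappa(H)\ge\max_k\int h_k\,d\pi$. Equality holds for $b_k=(1-\int h_k\,d\pi)_+$, which vanishes for $k>s$. This proves (6).

(i) In the increasing variable $y=1/(\tilde\lambda_K-\lambda)$,

$$h_k=\frac{1+\ell_k}{1+\ell_K}\cdot\frac1{1+(\tilde\lambda_k-\tilde\lambda_K)y},\qquad\tilde\lambda_k-\tilde\lambda_K=(\ell_k-\ell_K)\Big(1-\frac c{\ell_k\ell_K}\Big).\tag{9}$$

The denominator is positive, so every $h_k$ is convex in $y$. Let $\bar y=\int y\,d\pi$. If $\bar y$ corresponds to a point of $\mathcal B$, then by Jensen's inequality, moving all mass to that point increases none of the integrals.

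Otherwise $\bar y$ corresponds to a point of the gap $(0,\lambda_-)$. A convex function lies above each extended chord outside the chord's interval. So the measure on $\{0,\lambda_-\}$ with the same $\bar y$ increases none of the integrals.

(ii) If (7) holds, then (8) gives $h_k(\lambda_+)\le1$ for all $k$, and the above choice of $b_k$ yields $H=I_K$. If (7) fails for some $k$, then $h_k>1$ on the compact set $\mathcal B$, so $\kappa^\star>1$.

(iii) By (9), every $h_k$ is nondecreasing and at least $1$. Hence $\delta_{\lambda_0}$ is optimal and all $b_k$ vanish. ∎

The proof gives the following procedure.

> **Algorithm 1: Optimal covariance-based whitening**
>
> **Input:** $\widehat\Sigma$, the spikes, and a band size $m$.
>
> 1. Find a minimizer $\pi$ of (6) with at most two atoms.
> 2. For each atom $\lambda$, stack the block $\sqrt{\pi(\{\lambda\})/g(\ell_K,\lambda)}\;B(\lambda)$.
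> 3. For each $k\le s$, append the row $\sqrt{(1-\int h_k\,d\pi)_+/(\ell_k\psi_k)}\;\hat u_k^\top$.

**Corollary 1** (Optimal residual alignment). *Assume (A1)–(A4), with $K=2$, $\ell_2<\sqrt c$ and $\langle\mu_1,\mu_2\rangle\ne0$. Put $\beta=\sqrt{\omega_1\omega_2}\langle\mu_1,\mu_2\rangle/(\ell_1-\ell_2)$. Then*

$$\kappa^\star=\begin{cases}h_1(\lambda_0),&\ell_1\ell_2\le c,\\ \max\{1,h_1(\lambda_+)\},&\ell_1\ell_2>c,\end{cases}\qquad(\rho^\star)^2=\frac{\beta^2(\kappa^\star-1)^2}{\kappa^\star+\beta^2(\kappa^\star-1)^2}.$$

*Proof.* The first formula follows from the monotonicity of $h_1$ in (9). For the second, the inequality $|v_1^\top Hv_2|\le t\,(v_1^\top Hv_1\cdot v_2^\top Hv_2)^{1/2}$ defines a closed convex cone of positive semidefinite matrices. By Theorem 2, it suffices to minimize $\rho$ over $\mathcal C\setminus\{0\}$.

For $H=\operatorname{Diag}(a,b)$, we have $v_1^\top Hv_2=\beta(a-b)$ and $v_1^\top Hv_1\cdot v_2^\top Hv_2=ab+\beta^2(a-b)^2$. So $\rho^2$ is the stated increasing function of $\kappa(H)$. ∎

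**Remark 1** (Knowledge of the spikes). The lower bounds hold even when all spikes are known. The construction needs less in three cases.

- In case (iii) it uses no parameters. For $c>1$, it projects onto directions orthogonal to every sample.
- If $s=K-1$ and $\sum_k\omega_k\|\mu_k\|^2=\sum_k\ell_k$ is known, as for the normalized means of [1], Theorem 1 provides consistent estimates of all spikes.
- If the subcritical spikes are only known to lie in $[a,b]\subset(0,\sqrt c)$, run Algorithm 1 on the list $(\ell_1,\dots,\ell_s,b,a)$. By (8), $g(\cdot,\lambda)$ increases on $(0,\sqrt c)$, so the limiting condition number is at most the value (6) of that list. This is minimax when $K-s\ge2$, since both endpoints may then occur.

The growth of the number of rows cannot be avoided.

**Theorem 4** (Boundedly many rows). *Assume (A1)–(A4) and $s<K$. A covariance-based procedure with a bounded number of rows guarantees no finite condition number. In the setting of Corollary 1, it guarantees no residual alignment below $1$.*

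*Proof.* Let $r$ bound the number of rows, and normalize as in (5). Write $\widehat Wu_k=p_k+q_k$, where $p_k$ is the contribution of $\hat u_1,\dots,\hat u_s$. By Theorem 1, $\|p_K\|=o_P(1)$, and $\|p_k\|^2=a_k\psi_k+o_P(1)$ for $k\le s$.

Lemma 1(c) matches the conditional moments of $(\|q_1\|^2,\|q_K\|^2)$ with those of two independent Gaussian quadratic forms $(Q_1,Q_K)$. These have uniformly subexponential tails, so the two conditional laws are at Lévy–Prokhorov distance $o_P(1)$.

The form $Q_K$ has rank at most $r$ and bounded mean, so it is stochastically dominated by $C\chi_r^2$. The mean of $Q_1$ is at least a positive constant times $1-\sum_{j\le s}a_j$. By Paley–Zygmund, $Q_1$ is at least half its mean with probability at least $1/12$. Hence there is $\delta>0$ such that, for every $\varepsilon>0$, the event

$$\|q_K\|<\varepsilon,\qquad\sum_{k<K}\big(\|p_k\|^2+\|q_k\|^2\big)>\delta$$

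has probability bounded away from zero for large $P$.

Changing the signs of the first $s$ rows of $\xi$ preserves this event and negates $\sum_{k<K}\langle p_k,q_k\rangle$. By Lemma 1(a), this sum is therefore nonnegative on at least half of the event. So with probability bounded away from zero, $\sum_{k<K}\|\widehat Wu_k\|^2>\delta$ while $\|\widehat Wu_K\|<2\varepsilon$.

Since $\varepsilon$ is arbitrary, the first claim follows. For $K=2$, the matrix $\widehat H/\operatorname{tr}\widehat H$ is then arbitrarily close to $e_1e_1^\top$, at which $\rho$ is continuous and equals $1$. ∎

## 4. Application to the balanced two-component GMM

Let $\omega_1=\omega_2=1/2$, $\|\mu_1\|=\|\mu_2\|$ and $\langle\mu_1,\mu_2\rangle>0$. Then $\ell_1>\ell_2$ and

$$x_n=\sqrt{\ell_1}\,u_1+\epsilon_n\sqrt{\ell_2}\,u_2+z_n,$$

with independent uniform signs $\epsilon_n$. For this model we remove the restriction to covariance-based procedures.

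### 4.1. Whitening from the full sample

**Theorem 5** (Optimum over all procedures). *Assume (A1)–(A3) and $\ell_2<\sqrt c$ in the balanced model. Over all procedures, the optimal condition number and residual alignment are*

$$\kappa^{\star\star}=\max\Big\{1,\ \frac{g(\ell_1,0)}{g(\ell_2,\lambda_+)}\Big\}=\max\Big\{1,\ \frac{\ell_1(\sqrt c-\ell_2)^2}{(\ell_1+c)\,\ell_2(1+\ell_2)}\Big\},\qquad\rho^{\star\star}=\frac{\kappa^{\star\star}-1}{\kappa^{\star\star}+1}.$$

*Exact whitening is possible if and only if $(1+1/\ell_2)(1-\ell_2/\ell_1)\le(1+1/\sqrt c)^2$.*

The lower bound rests on the fact that the samples say little more about the weak direction than their covariance does.

**Lemma 2** (Posterior second moment). *Let $x_n=\epsilon_n\sqrt\ell\,u+z_n$, with $u$ uniform on the unit sphere and $\ell<\sqrt c$. Simultaneously for all $A\succeq0$,*

$$\ell\,\mathbb E[u^\top Au\mid X]\le\big(g(\ell,\lambda_+)+o_P(1)\big)\frac{\operatorname{tr}A}P+O_P(1)\frac{\|A\|_F}P .$$

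*Proof.* Let $\mathbb E_0$ refer to pure noise. Let $\Lambda$ be the likelihood ratio of $X$, and put $G=\Lambda\,\mathbb E[Puu^\top\mid X]$. Set $\bar\Lambda=\mathbb E_0[\Lambda\mid\widehat\Sigma]$ and $\bar G=\mathbb E_0[G\mid\widehat\Sigma]$. Then

$$\mathbb E[Puu^\top\mid X]=\frac{\bar\Lambda}\Lambda\,\mathbb E[Puu^\top\mid\widehat\Sigma]+\frac{G-\bar G}\Lambda.\tag{10}$$

By Lemma 1, $\mathbb E[Puu^\top\mid\widehat\Sigma]$ is diagonal in the basis $(\hat u_j)$, with norm at most $g(\ell,\lambda_+)/\ell+o_P(1)$.

Let $r=u^\top u'$ for an independent copy $u'$, and put $q=N\ell^2r^2/2$. Gaussian integration gives

$$\mathbb E_0\Lambda^2=\mathbb E\cosh^N(\ell r),\qquad\mathbb E_0\|G\|_F^2=P^2\,\mathbb E[r^2\cosh^N(\ell r)],$$

and $\cosh^N(\ell r)\le e^q$.

Conditioning on $\widehat\Sigma$ averages over left rotations of $X$. This replaces the sign vector by a uniform vector of norm $\sqrt N$. The same formulas thus hold for $\bar\Lambda$ and $\bar G$, with $\cosh^N(\ell r)$ replaced by

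$$\sum_{i\ge0}\frac{q^i}{i!}\prod_{l=0}^{i-1}\Big(1+\frac{2l}N\Big)^{-1}\ \ge\ \sum_{i\ge0}\frac{q^i}{i!}\Big(1-\frac{i(i-1)}N\Big)=\Big(1-\frac{q^2}N\Big)e^q .$$

The even moments of $\sqrt P\,r$ are at most those of a standard Gaussian. Since $\ell^2<c$, we get $\mathbb E[q^de^q]=O(1)$ for each $d$. Conditional expectation is an orthogonal projection, so

$$\mathbb E_0\Lambda^2=O(1),\qquad\mathbb E_0(\Lambda-\bar\Lambda)^2=O(1/N),\qquad\mathbb E_0\|G-\bar G\|_F^2=O(1).$$

By Cauchy–Schwarz, the first bound transfers $o_P$ and $O_P$ statements from pure noise to the mixture. Under the mixture we also have $\Pr(\Lambda<\varepsilon)\le\varepsilon$. Hence $\bar\Lambda/\Lambda\to1$ in probability and $\|G-\bar G\|_F/\Lambda=O_P(1)$. Taking the trace of (10) against $A$ finishes the proof. ∎

*Proof of Theorem 5.* Write $g_1=g(\ell_1,0)=c\ell_1/(\ell_1+c)$ and $g_2=g(\ell_2,\lambda_+)$. The stated threshold is a rearrangement of $g_1\le g_2$. Bars now denote sample means.

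*Construction.* Draw one independent $z'\sim\mathcal N(0,I/N)$ and set

$$\tilde x_n=x_n-\bar x+z'=(\epsilon_n-\bar\epsilon)\sqrt{\ell_2}\,u_2+\tilde z_n .$$

The $\tilde z_n$ are i.i.d. standard Gaussian and independent of $\bar z$. This is model (2) with one spike. Let $B=B(\lambda_+)$ be its band matrix, so that $\ell_2\|Bu_2\|^2\to g_2$ by Theorem 2(a).

Given $(B,u_2)$, the vector $u_1$ is uniform on the unit sphere of $u_2^\perp$, and $\bar z\sim\mathcal N(0,I/N)$ is independent of it. Since $BB^\top=(P/m)I_m$, the Gram matrix of $(Bu_1,Bu_2,B\bar z)$ tends to $\operatorname{Diag}(1,g_2/\ell_2,c)$.

Take $\widehat W=B(I-\bar x\bar x^\top/\|\bar x\|^2)$. Using $\|\bar x\|^2\to\ell_1+c$, $\bar x^\top u_1\to\sqrt{\ell_1}$ and $\bar x^\top u_2\to0$, we find

$$\widehat Wu_1=\frac{c\,Bu_1-\sqrt{\ell_1}\,B\bar z}{\ell_1+c}+o_P(1),\qquad\widehat Wu_2=Bu_2+o_P(1).$$

Thus $\widehat H\to\operatorname{Diag}(g_1,g_2)$. If $g_1<g_2$, appending a multiple of the row $\bar x^\top$ makes the two entries equal. After rescaling, this attains both claimed values.

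*Lower bound.* We have $\widehat W\mu_{1,2}=\sqrt{\ell_1}\widehat Wu_1\pm\sqrt{\ell_2}\widehat Wu_2$, and therefore

$$\kappa(\widehat H)\ge\frac{\widehat H_{11}}{\widehat H_{22}},\qquad\rho\ge\frac{\widehat H_{11}-\widehat H_{22}}{\widehat H_{11}+\widehat H_{22}} .$$

It suffices to prove that $\liminf\Pr(\widehat H_{11}>t\widehat H_{22})>0$ for every $0<t<g_1/g_2$. We may assume $\widehat W\neq0$, and we condition on the auxiliary randomness throughout.

Rescale so that $A=\widehat W^\top\widehat W$ has trace $P$, and put $\alpha=\|A\|_F/P\le1$. Given $u_1$, the components of the samples along $u_1$ are independent of $u_2$ and of the remaining components. The latter follow the model of Lemma 2 in $u_1^\perp$. Hence

$$\mathbb E[\widehat H_{22}\mid X,u_1]\le g_2+o_P(1)+O_P(1)\,\alpha.\tag{11}$$

In particular, $\|\widehat Wu_2\|=O_P(1)$.

Given $(X,u_2)$, the density of $u_1$ on the unit sphere of $u_2^\perp$ is proportional to $\exp(N\sqrt{\ell_1}\,\bar x^\top u_1)$. Let $w$ be the normalized projection of $\bar x$ onto $u_2^\perp$. We can write

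$$u_1=\tau w+\sqrt{1-\tau^2}\,\theta,\qquad\tau^2\to\frac{\ell_1}{\ell_1+c}.$$

Here $\theta$ is the normalized projection onto $\{w,u_2\}^\perp$ of a standard Gaussian vector $\gamma$, independent of $(X,u_2,\tau)$. Put $\Gamma=\gamma^\top A\gamma/P$, which has conditional mean $1$ and variance $2\alpha^2$. For at least one of the two equally likely vectors $\pm\gamma$,

$$\widehat H_{11}\ge\ell_1\tau^2\|\widehat Ww\|^2+\ell_1(1-\tau^2)\|\widehat W\theta\|^2\ge g_1\Gamma-o_P(1).$$

To check the last step, note that if $\|\widehat Ww\|\le P^{1/4}$, then $\|\widehat W\theta\|^2=\Gamma+o_P(1)$. Otherwise the first term diverges.

Choose $\varepsilon>0$ with $g_1(1-\varepsilon)>t(g_2+2\varepsilon)+\varepsilon$. It remains to bound $\Pr(g_1\Gamma>t\widehat H_{22}+\varepsilon)$ away from zero. This event involves only $(X,u_2,\gamma)$, so we may now take $\gamma$ independent of $(X,u_1,u_2)$. Then $\Gamma$ and $\widehat H_{22}$ are independent given $(X,u_1)$.

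For some $C\ge1$ and all large $P$, the left side of (11) is at most $g_2+\varepsilon/2+C\alpha$ with probability at least $1/2$. Work on this event, conditionally on $(X,u_1)$, and set $\alpha_0=\varepsilon/(2C)$.

- Suppose $\alpha\le\alpha_0$. Markov's inequality gives $\widehat H_{22}\le g_2+2\varepsilon$ with probability at least $\varepsilon/(g_2+2\varepsilon)$. Chebyshev's inequality gives $\Gamma\ge1-\varepsilon$ with probability at least $1/2$.
- Suppose $\alpha>\alpha_0$. Then $\|A\|\ge\|A\|_F^2/\operatorname{tr}A>\alpha_0^2P$, so $\Gamma$ dominates $\alpha_0^2\chi_1^2$. It thus exceeds any fixed level with probability bounded below. Also, $\widehat H_{22}\le2(g_2+\varepsilon+C)$ with probability at least $1/2$.

In both cases, independence gives the required bound. ∎

### 4.2. Numerical illustration

Take the geometry of [1, Fig. 2, left]: $c=1$, equal weights, and unit-norm means with dot product $1/2$. With $\mathrm{SNR}=1/\sigma^2$ before scaling, the spikes are $\ell_1=\tfrac34\mathrm{SNR}$ and $\ell_2=\tfrac14\mathrm{SNR}$. The table evaluates our limiting formulas for the optimal residual alignment. It is not a simulation.

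| SNR | 0.4 | 1 | 2 | 2.4 | 3 | 5 | Threshold for exact whitening |
|---|---|---|---|---|---|---|---|
| No transformation | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | none |
| Covariance, boundedly many rows | 1 | 1 | 1 | 1 | 1 | 0 | $4$ |
| Covariance, $\rho^\star$ | 0.435 | 0.364 | 0.286 | 0.135 | 0 | 0 | $4/(\sqrt{13}-2)\approx2.49$ |
| Samples, $\rho^{\star\star}$ | 0.259 | 0 | 0 | 0 | 0 | 0 | $4/5$ |

The first outlier of $\widehat\Sigma$ appears at $\mathrm{SNR}=4/3$. Up to $\mathrm{SNR}=4/\sqrt3$, Algorithm 1 ignores it and uses the least principal components. From the full sample, exact whitening is possible before any outlier exists.

## 5. Conclusion

The spectral phase transition limits covariance-based whitening into a fixed dimension, but orthogonalization remains possible beyond it. We found the exact optimum over covariance-based procedures for any number of components, and over all procedures for the balanced pair.

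These results concern the geometry of the transformed means. The bulk rows have total squared norm of order $P$ and so amplify noise, and we claim no improvement in estimating the means themselves. The optimum over all procedures for other mixtures is not treated here.
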